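# Random Utility, Concave Rank Scores, and the Size of the Compromise Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basu Mallik, Bhattacharya and Bhowmik (2026) show that their Additive Attention Rule cannot generate the Compromise Effect, and suggest scoring ranks concavely instead. We ask how large the effect can be while choice remains consistent with random utility. We consider $N$ products that two attributes rank in opposite orders, and require the effect in every triple. If choice probabilities depend only on ranks within the menu, the largest possible lead of the middle product over both extremes is $(1+o(1))/(3N)$. An additive rule with increasing concave scores, which depend on the menu size, attains this value asymptotically. For arbitrary random utility models, the largest uniform lead is still of order $1/N$. The largest uniform advantage over the *average* of the two extremes, however, is of order $N^{-2/3}$.

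## 1 Introduction

Products are often sold in a line along which quality improves and price rises. Any three of them contain a compromise, which ranks second on both attributes, and consumers are known to favour such options (Simonson, 1989).

Basu Mallik, Bhattacharya and Bhowmik (2026), henceforth BBB, characterize two rules that turn attribute rankings into choice probabilities: the Multiplicative Attention Rule (MAR) and the Additive Attention Rule (AAR). In their definition, the Compromise Effect occurs when the middle alternative is the most likely choice from a triple. Neither rule generates it, and they point to concave transformations of ranks as a remedy.

A rule with concave scores makes a strong prediction: the middle product is favoured in *every* triple of the line. We ask whether this prediction distinguishes the rule from a population of ordinary preference maximizers. Two examples show that weaker predictions do not.

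1. In a single triple, the effect arises whenever most consumers happen to like the middle product best.
2. Number the products along the line. Let half the consumers rank all odd products above all even ones, let the other half do the opposite, and let rankings within each group of products be uniformly random. Every triple of consecutive products then has shares $(\frac14,\frac12,\frac14)$, however long the line is.

When all triples are considered, the same product must do well as a compromise and badly as an extreme, against overlapping sets of rivals. Maximizers can still produce this pattern, but only weakly. We measure its strength in two ways. The *lead* of the compromise is its choice probability less that of the more popular extreme. Its *premium* is its choice probability less the average of those of the two extremes.

Our first result (Theorem 1) concerns rules that, like MAR and AAR, use only ranks within the menu. Under random utility on $N$ products, the largest lead and the largest premium are both asymptotic to $1/(3N)$. A concave version of AAR attains this value asymptotically, so concavity and random utility are compatible on arbitrarily long lines. Any fixed amount of concavity is eventually ruled out.

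**Example 1.** Replace the ranks $1,2,3$ in AAR by their square roots, and let attention be full. The compromise receives $\sqrt2/(1+\sqrt2+\sqrt3)\approx0.3411$ and each extreme about $0.3295$. The lead exceeds $1/88$. By Theorem 1, no random utility model generates this rule on a line of 31 or more products.

We then drop the restriction to ranks. The largest lead that random utility can guarantee in every triple remains of order $1/N$ (Theorem 2). The largest premium that it can guarantee is of the larger order $N^{-2/3}$ (Theorem 3). The exponent comes from mixing two populations, one favouring the compromise among nearby products and the other among distant ones. Both theorems also cover the case in which the effect is required only of triples with a bounded span.

Several papers relate compromise behaviour to rationality. Tversky and Simonson (1993) derive an inequality that excludes the effect from value maximization together with an additional condition on the distribution of rankings. We impose no such condition, and we use BBB's comparison within a menu, whereas theirs is across menus. Wernerfelt (1995) and Kamenica (2008) explain the effect through inferences that consumers draw from the menu, and de Clippel and Eliaz (2012) through bargaining between two rankings. In our benchmark, preferences do not respond to the menu.

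The closest mathematical work is Jacka and Warren (2007), who classify the random orders of the integers that are invariant under increasing maps (see also Gnedin and Olshanski, 2006). One can deduce from their theorem and Ramsey's theorem that the guaranteed premium tends to zero, but this gives neither our rates nor our lower bounds. We borrow their device of comparing the fractions of left and right rivals that an alternative beats.

Corrections of order $1/N$ are familiar from finite exchangeability (Diaconis and Freedman, 1980). Our constructions use complex mixing parameters, in the spirit of the signed mixtures of Kerns and Székely (2006), and are verified through the theorem of Falmagne (1978). We know of no earlier determination of the constant $1/3$, or of the rates for unrestricted random utility.

Section 2 sets out the model. Section 3 studies rank-based rules and Section 4 unrestricted random utility. Section 5 concludes.

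## 2 Model

Let $X=\{1,\dots,N\}$ with $N\ge3$, and fix the attribute set $A=\{a,b\}$. Attribute $a$ ranks larger numbers higher and $b$ ranks smaller numbers higher. A stochastic choice rule (SCR) gives the probability $p(x,S)$ of choosing $x$ from each nonempty menu $S\subseteq X$. The remaining probability goes to a default $x^*$. We suppress $A$ in the notation.

**Definition 1 (Random Utility Model (RUM)).** An SCR is a RUM if there is a random linear order $\succ$ on $X\cup\{x^*\}$ such that $p(x,S)$ is the probability that $x$ is best in $S\cup\{x^*\}$.

**Definition 2 (Lead and premium).** For a triple $S=\{x<z<y\}$, the *span* is $y-x$, and
$$
\operatorname{lead}(S)=p(z,S)-\max\{p(x,S),p(y,S)\},\qquad
\operatorname{prem}(S)=p(z,S)-\frac{p(x,S)+p(y,S)}2 .
$$

BBB's Compromise Effect is the condition $\operatorname{lead}(S)>0$. The lead never exceeds the premium. If the default is never chosen, then $\operatorname{prem}(S)=(3p(z,S)-1)/2$.

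**Lemma 1.** *If $p$ is a RUM, then so is $\tilde p(x,S)=p(x,S)+p(x^*,S)/|S|$. This rule never chooses the default and has the same leads and premia as $p$.*

**Proof.** Reorder the products below $x^*$ uniformly at random, and move $x^*$ to the bottom. This generates $\tilde p$, and differences of probabilities within a menu are unchanged. ∎

In proving upper bounds we therefore assume that $x^*$ is ranked last. For lower bounds we use the polynomials of Block and Marschak (1960),
$$
q(x,T)=\sum_{T\subseteq S\subseteq X}(-1)^{|S\setminus T|}\,p(x,S),\qquad x\in T .
$$

**Falmagne's theorem (1978).** *Real numbers $p(x,S)$ that sum to one over each menu are the choice probabilities of a RUM if and only if every $q(x,T)$ is nonnegative.*

Nonnegativity of $p$ need not be checked separately, because $p(x,S)=\sum_{T\supseteq S}q(x,T)$. Since $q$ is linear in $p$, we may compute it term by term, even when the terms are complex. Throughout, $i$ is the imaginary unit.

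**Lemma 2.** *Fix $x\in T$, $u\in[0,1]$ and real numbers $(\lambda_y)_{y\ne x}$. Put $e_y=\mathbf 1[y\in T]$ and $k=|T|-1$. The function $S\mapsto\prod_{y\in S\setminus\{x\}}\bigl(u+iu(1-u)\lambda_y\bigr)$ has the Block–Marschak polynomial*
$$
u^k(1-u)^{N-1-k}\prod_{y\ne x}\bigl(1+i\lambda_y(e_y-u)\bigr).
$$
*The last product has modulus at most $\exp(\frac12\sum_y\lambda_y^2)$.*

**Proof.** With $v_y=u+iu(1-u)\lambda_y$, the alternating sum equals $\prod_{y\in T\setminus\{x\}}v_y\prod_{y\notin T}(1-v_y)$. Now $v_y=u(1+i\lambda_y(1-u))$ and $1-v_y=(1-u)(1-i\lambda_yu)$. The bound follows from $|1+ic|\le e^{c^2/2}$ for real $c$. ∎

Finally, let $\theta$ be uniform on $[-1,1]$. For real $u,\eta$, with $s=u+i\eta$ and $t=u-i\eta$,
$$
\sum_{l+r=n-1}s^lt^r=n\,\mathbb E\,(u+i\theta\eta)^{n-1}. \tag{1}
$$
Indeed, both sides equal $(s^n-t^n)/(s-t)$ when $\eta\ne0$, and $nu^{n-1}$ when $\eta=0$.

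## 3 The Concave Attention Rule

### 3.1 The rule

**Definition 3 (Ordinal rule).** An SCR is *ordinal* if $p(x,S)=f(l,r)$ for some function $f$, where $l$ and $r$ count the members of $S$ that are smaller and larger than $x$.

In BBB's notation, the ranks of $x$ are $V(x,a,S)=l+1$ and $V(x,b,S)=r+1$. Both MAR and AAR are ordinal, and so is the following rule.

**Definition 4 (Concave Attention Rule (CAR)).** An SCR is a CAR if
$$
p(x,S)=\tfrac12\Bigl[\gamma(a)\,w_{|S|}\bigl(V(x,a,S)\bigr)+\gamma(b)\,w_{|S|}\bigl(V(x,b,S)\bigr)\Bigr],
$$
where $\gamma(a),\gamma(b)\in(0,1]$, and each score function $w_n$ on $\{1,\dots,n\}$ is positive, strictly increasing, strictly concave, and sums to one.

AAR has the same form with the linear scores $w_n(V)=2V/(n(n+1))$, and its premium is zero. Under a CAR, every triple has the premium
$$
\frac{\gamma(a)+\gamma(b)}2\left(w_3(2)-\frac{w_3(1)+w_3(3)}2\right)>0 .
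$$
This is also the lead when $\gamma(a)=\gamma(b)$.

### 3.2 Results on CAR

**Theorem 1.**

*(i) Let $m=\lfloor (N-1)/2\rfloor$. In an ordinal RUM, every triple satisfies*
$$
\operatorname{lead}(S)\le\operatorname{prem}(S)\le\frac1{6m-2}.
$$

*(ii) For every $\varepsilon>0$ and all sufficiently large $N$, some CAR with $\gamma(a)=\gamma(b)=1$ is a RUM and satisfies, in every triple,*
$$
\operatorname{lead}(S)=\operatorname{prem}(S)\ge\frac{1-\varepsilon}{3N}.
$$

The idea is as follows. Suppose that a product beat its left rivals independently with probability $s$, and its right rivals with probability $t$. The premium would be an average of $st-(s^2+t^2)/2=-(s-t)^2/2$, which is not positive. Part (i) measures how far a finite line can depart from this calculation. For part (ii), we make $s-t$ imaginary. The Block–Marschak polynomials remain nonnegative essentially up to the bound in (i).

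**Proof.** *(i)* The reduction in Lemma 1 preserves ordinality. Write $\sigma=f(1,1)$, so that $f(1,0)+f(0,1)=1$ and $f(2,0)+f(0,2)=1-\sigma$. Let $U$ and $U'$ be the fractions of $\{1,\dots,m\}$ and $\{m+2,\dots,2m+1\}$ that product $m+1$ beats. Then
$$
\mathbb EUU'=\sigma,\qquad \mathbb EU^2=f(2,0)+\frac{f(1,0)-f(2,0)}m,
$$
and similarly for $U'$. Hence $0\le\mathbb E(U-U')^2=1-3\sigma+\sigma/m$. It follows that $\sigma\le m/(3m-1)$, which gives the bound.

*(ii)* Fix $\delta\in(0,1)$ and let $G$ be standard normal. Choose $M\ge1/\delta$ with
$$
\mathbb E\bigl[e^{(1-\delta)G^2/2};\,|G|>M\bigr]\le\delta/2 .
$$
Using an independent coin, let $\xi=G\,\mathbf 1[|G|\le M]$ with probability $1-\delta$, and $\xi=0$ otherwise. Take $\theta$ independent of $\xi$. For $u\in[0,1]$ define
$$
\rho=\sqrt{\frac{1-\delta}{u(1-u)+\delta}},\qquad \lambda=\frac{\xi\rho}{\sqrt N},\qquad \eta=u(1-u)\lambda,
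$$
and put $s=u+i\eta$, $t=u-i\eta$ and $\zeta=u+i\theta\eta$. With $\eta'=d\eta/du$, let
$$
f(l,r)=\mathbb E\int_0^1\bigl[s^lt^r+i\theta\eta'\zeta^{\,l+r}\bigr]\,du. \tag{2}
$$
Since $\xi$ is symmetric, $f$ is real and $f(l,r)=f(r,l)$. By (1) and $\eta(0)=\eta(1)=0$,
$$
\sum_{l+r=n-1}f(l,r)=\mathbb E\int_0^1n\zeta^{n-1}(1+i\theta\eta')\,du=\mathbb E\bigl[\zeta^n\bigr]_{u=0}^{u=1}=1 .
$$
In the rest of this proof, $C$ and the implied constants depend only on $\delta$ and $M$.

**Claim 1.** *For large $N$, the rule $f$ is a RUM.*

By Lemma 2, $q(x,T)=\int_0^1u^k(1-u)^{N-1-k}\Phi(u)\,du$, where
$$
\Phi(u)=\mathbb E\prod_{y\ne x}\bigl(1+i\tau_y\lambda(e_y-u)\bigr)+\mathbb E\Bigl[i\theta\eta'\prod_{y\ne x}\bigl(1+i\theta\lambda(e_y-u)\bigr)\Bigr]
$$
and $\tau_y=\operatorname{sign}(x-y)$. The function $\Phi$ is real. Both products are bounded because $N\lambda^2\le C$. Thus $|\Phi|\le C$, and the second term is $O(N^{-1/2})$ because $\eta'$ is.

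Apply $\log(1+ic)=ic+c^2/2+O(|c|^3)$ to the first product. Uniformly in $x,T,u$,
$$
\Phi(u)=\mathbb E\,e^{i\xi d+\xi^2v/2}+O(N^{-1/2}),
$$
where
$$
d=\frac{\rho}{\sqrt N}\sum_{y\ne x}\tau_y(e_y-u),\qquad v=\frac{\rho^2}N\sum_{y\ne x}(e_y-u)^2 .
$$
Put $\bar e=k/(N-1)$. The average of the numbers $(e_y-u)^2$ is $u(1-u)+(\bar e-u)(1-2u)$. Therefore $v\le1-\delta$ whenever $|u-\bar e|\le\delta$. For such $u$,
$$
\mathbb E\,e^{iGd+G^2v/2}=(1-v)^{-1/2}e^{-d^2/(2(1-v))}>0 .
$$
Truncating $G$ lowers this expectation by at most $\delta/2$, and the coin's outcome $\xi=0$ contributes $\delta$. So $\mathbb E\,e^{i\xi d+\xi^2v/2}\ge\delta/2$. For large $N$ we obtain $\Phi(u)\ge\delta/4$ whenever $|u-\bar e|\le\delta$.

The weight $u^k(1-u)^{N-1-k}$ is proportional to a beta density whose mean is within $1/N$ of $\bar e$ and whose variance is at most $1/(4N)$. By Chebyshev's inequality, that density puts mass $O(1/N)$ on $|u-\bar e|>\delta$, uniformly in $k$. Since $\Phi$ is bounded, all $q(x,T)$ are positive for large $N$. Falmagne's theorem proves the claim.

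**Claim 2.** *For large $N$, the rule $f$ is a CAR with $\gamma(a)=\gamma(b)=1$.*

Fix $n\le N$ and consider the sequence $l\mapsto f(l,n-1-l)$. The second term of (2) is constant along it. Since $s=u(1+i(1-u)\lambda)$, we have
$$
u^j\le|s|^j\le Cu^j\quad(0\le j\le N),\qquad |\arg s|\le C(1-u)/\sqrt N .
$$
The second differences of the sequence, indexed by $l+r=j=n-3$, are
$$
\mathbb E\int_0^1(s-t)^2s^lt^r\,du=-4\,\mathbb E\int_0^1\eta^2|s|^j\cos\bigl((l-r)\arg s\bigr)\,du .
$$
Here $|s|^j\cos((l-r)\arg s)\ge u^j\bigl(1-Cj^2(1-u)^2/N\bigr)$. Also $\rho$ lies between two positive constants, and
$$
j^2\int_0^1u^{j+2}(1-u)^4\,du\le12\int_0^1u^{j+2}(1-u)^2\,du .
$$
So for large $N$ the second differences are negative for every $3\le n\le N$.

The first differences are $\mathbb E\int(s-t)s^lt^r\,du$ with $l+r=n-2$. For large $N$ their absolute values are at most
$$
\frac C{\sqrt N}\int_0^1u^{n-1}(1-u)\,du\le\frac1{2n(n+1)} .
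$$
The sequence has average $1/n$, so each of its terms exceeds $1/(2n)$. Consequently
$$
w_n(V)=f(V-1,n-V)+\frac{V-(n+1)/2}{n(n+1)}
$$
is positive, strictly increasing and strictly concave, and sums to one. When $l+r=n-1$, symmetry of $f$ gives $\frac12[w_n(l+1)+w_n(r+1)]=f(l,r)$. This proves the claim.

Since $f(2,0)=f(0,2)$, the lead and the premium both equal
$$
-\frac12\,\mathbb E\int_0^1(s-t)^2\,du=\frac{2\,\mathbb E\xi^2}N\int_0^1u^2(1-u)^2\rho^2\,du .
$$
As $\delta\to0$, we have $\mathbb E\xi^2\to1$, and the last integral tends to $1/6$. Choosing $\delta$ small and then $N$ large completes the proof. ∎

**Remark 1.** The rule just constructed splits every pair equally. Adding an extreme therefore raises the share of the compromise relative to its original rival. So the rule also displays the effect in the sense of Simonson (1989).

## 4 Unrestricted Random Utility

We now allow choice to depend on the identities of the products. For an integer $2\le D\le N-1$, define
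$$
\operatorname{Lead}(N,D)=\max_p\min_S\operatorname{lead}(S),\qquad
\operatorname{Prem}(N,D)=\max_p\min_S\operatorname{prem}(S),
$$
where $p$ ranges over all RUMs and $S$ over the triples of span at most $D$. Taking $D=N-1$ covers every triple.

### 4.1 Two populations

The first population favours the compromise among nearby products, and is neutral among distant ones.

**Lemma 3.** *For every positive integer $L$ there is a RUM in which each triple of span $h$ has*
$$
\operatorname{lead}(S)=\operatorname{prem}(S)=\frac1{60L}\max\Bigl\{1-\frac hL,\,0\Bigr\}.
$$

**Proof.** First fix a partition of $X$ into intervals of at most $L$ products. Let $\eta=u(1-u)/\sqrt L$, $s=u+i\eta$ and $t=u-i\eta$. For $x\in S$, let $B$ be the interval containing $x$, and let $l,r$ count the members of $S\cap B$ smaller and larger than $x$. With $n=|S|$, set
$$
p(x,S)=\frac1n+\frac14\operatorname{Re}\int_0^1u^{n-1-l-r}\Bigl[s^lt^r-\mathbb E(u+i\theta\eta)^{l+r}\Bigr]du .
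$$
By (1), the correction sums to zero over $x\in S\cap B$. Thus $p$ sums to one over each menu.

Write $1/n=\int_0^1u^{n-1}du$ and apply Lemma 2 to each term. In both correction terms, $\lambda_y=0$ outside $B$ and $\sum_y\lambda_y^2\le1$. Hence
$$
q(x,T)\ge\Bigl(1-\frac{2\sqrt e}4\Bigr)\int_0^1u^k(1-u)^{N-1-k}\,du>0,
$$
and $p$ is a RUM.

The real part of the bracket is zero if $l+r\le1$. It is $4\eta^2/3$ at $(l,r)=(1,1)$, and $-2\eta^2/3$ at $(2,0)$ and $(0,2)$. So a triple that meets several intervals has equal shares. In a triple inside one interval, the extremes have equal shares and the lead is $\frac12\int_0^1\eta^2du=1/(60L)$.

Now draw a residue $c$ modulo $L$ uniformly, and cut between $j$ and $j+1$ whenever $j\equiv c$. A triple of span $h$ lies inside one interval with probability $\max\{1-h/L,0\}$. Mixing the resulting RUMs proves the lemma. ∎

The second population has a premium that grows with the span, at the cost of a small loss on short spans.

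**Lemma 4.** *For every positive integer $K$ there is a RUM in which each triple of span $h$ has*
$$
\operatorname{prem}(S)\ge\frac{3h}{8NK}-\frac1{2K^2}.
$$

**Proof.** Give the products independent grades, uniform on $\{1,\dots,K\}$. Rank them by grade, with the default last. Break ties by proximity to an independent ideal point, uniform on $[1,N]$.

In a triple $x<z<y$, the product $z$ is nearest to the ideal point with probability $d=h/(2(N-1))$. Its chances of winning a tie against $x$ and against $y$ sum to $1+d$. A given pair shares the top grade, with the third product lower, with probability $(K-1)/(2K^2)$. All three tie with probability $1/K^2$. Uniform tie-breaking would give $z$ the share $1/3$, so
$$
p(z,S)-\frac13=\frac{K-1}{2K^2}\,d+\frac1{K^2}\Bigl(d-\frac13\Bigr)\ge\frac h{4NK}-\frac1{3K^2}.
$$
Multiplying by $3/2$ gives the result. ∎

### 4.2 The lead

**Theorem 2.** *For all $2\le D\le N-1$,*
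$$
\frac1{240D}\le\operatorname{Lead}(N,D)\le\frac{12}{D-1}.
$$

Without ordinality, a single product no longer represents the others. We therefore add up one square for each interior product. The weights are chosen so that the sum penalizes the advantage of the compromise over each extreme separately.

**Proof.** For the lower bound, take $L=2D$ in Lemma 3. For the upper bound, restrict the RUM to $D+1$ consecutive products. We may thus assume $D=N-1$.

For $0\le j\le N-1$ put
$$
Z_j=\frac{j(j+1)}{(N-j)(N-j+1)} .
$$
For $1\le j\le N-1$ we have $Z_{N-j}=1/Z_j$ and
$$
\Delta_j:=Z_j-Z_{j-1}=\frac{2j(N+1)}{(N-j)(N-j+1)(N-j+2)} .
$$
For $2\le z\le N-1$, define $c_z=(z-1)(N-z)$ and
$$
\mu_z(x)=\frac{\Delta_x}{Z_{z-1}}\quad(x<z),\qquad \nu_z(y)=\mu_{N+1-z}(N+1-y)\quad(y>z).
$$
Both $\mu_z$ and $\nu_z$ are probability vectors. Since $\Delta_j$ is increasing,
$$
\sum_{x<z}\mu_z(x)^2\le\mu_z(z-1)=\frac{2(N+1)}{z(N-z+3)}\le\frac{2(N+1)}{c_z}. \tag{3}
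$$
By reflection, the final bound also holds for $\nu_z$.

To each triple $x<z<y$ attach the numbers
$$
\alpha=c_x\nu_x(z)\nu_x(y),\qquad \beta=c_z\mu_z(x)\nu_z(y),\qquad \alpha'=c_y\mu_y(x)\mu_y(z),
$$
with $\alpha=0$ if $x=1$ and $\alpha'=0$ if $y=N$.

**Claim 3.** *$\alpha\le\beta$ and $\alpha'\le\beta$.*

We have $\nu_z(y)=Z_z\Delta_{N+1-y}$ and $\Delta_{N+1-z}=\Delta_z/(Z_{z-1}Z_z)$. For $x\ge2$ these identities give $\alpha/\beta=F_x/F_z$, where
$$
F_j=\frac{c_jZ_j^2}{\Delta_j}=\frac{(j-1)j(j+1)^2}{2(N+1)}\cdot\frac{N-j+2}{N-j+1}.
$$
This is increasing in $j$, so $\alpha\le\beta$. Reflection gives $\alpha'\le\beta$, proving the claim.

Let $v_z(j)=\mu_z(j)$ for $j<z$ and $v_z(j)=-\nu_z(j)$ for $j>z$. These numbers sum to zero, so
$$
0\le\sum_zc_z\,\mathbb E\Bigl(\sum_{j\ne z}v_z(j)\mathbf 1[z\succ j]\Bigr)^2
=\sum_zc_z\sum_{j,j'\ne z}v_z(j)v_z(j')\Bigl(p(z,\{z,j,j'\})-\frac13\Bigr).
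$$
By (3), the terms with $j=j'$ contribute at most $\frac83(N+1)(N-2)$.

Group the other terms by the triple $S=\{x<z<y\}$ that they involve. Put $g=p(z,S)-p(x,S)$ and $g'=p(z,S)-p(y,S)$. The shares of $x,z,y$ differ from $1/3$ by $(g'-2g)/3$, $(g+g')/3$ and $(g-2g')/3$, and these differences carry the coefficients $2\alpha$, $-2\beta$ and $2\alpha'$. Therefore
$$
\sum_{x<z<y}\Bigl[(2\alpha+\beta-\alpha')\,g+(2\alpha'+\beta-\alpha)\,g'\Bigr]\le4(N+1)(N-2). \tag{4}
$$
By Claim 3 both coefficients are nonnegative, and their sum is at least $2\beta$. Moreover $\sum\beta=\sum_zc_z=\binom N3$. If every lead is at least $\varepsilon\ge0$, then (4) gives
$$
\varepsilon\le\frac{12(N+1)}{N(N-1)}\le\frac{12}{N-2}. \qquad ∎
$$

**Remark 2.** Inequality (4) also bounds an average. For large $N$, the numbers $\alpha$ and $\alpha'$ exceed a positive constant on all triples in $[N/4,3N/4]$, since the $c$'s there have order $N^2$ and the $\mu$'s and $\nu$'s have order $1/N$. So if no triple of the line has a negative lead, the average premium over these central triples is $O(1/N)$.

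### 4.3 The premium

**Theorem 3.** *Let $2\le D\le N-1$ and $H=\min\{D,N^{2/3}\}$. Then*
$$
\frac1{1800H}\le\operatorname{Prem}(N,D)\le\frac8H .
$$
*In particular, the largest probability with which a random order on $N$ products can place the middle product first, simultaneously for every triple, is $\frac13+\Theta(N^{-2/3})$.*

Both bounds reflect the same trade-off. On spans shorter than $L$, Lemma 3 supplies a premium of order $1/L$. On longer spans, Lemma 4 with $K$ of order $N/L$ supplies a premium of order $(L/N)^2$. The two balance at $L=N^{2/3}$. For the upper bound we average over windows of length $L$, and the same two quantities appear as errors.

**Proof.** *Lower bound.* If $H=D$, use Theorem 2. Otherwise, let
$$
m=\lceil N^{1/3}/4\rceil\le N^{1/3},\qquad K=30m,\qquad L=10m^2 .
$$
Then $KL\ge4N$ and $1/(60L)=3/(2K^2)$. Mix the populations of Lemmas 3 and 4 in equal proportions. The premium is linear in $p$, so for a triple of span $h$ it is at least
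$$
\frac12\left[\frac3{2K^2}\Bigl(\max\Bigl\{1-\frac hL,0\Bigr\}+\frac hL\Bigr)-\frac1{2K^2}\right]\ge\frac1{2K^2}\ge\frac1{1800N^{2/3}} .
$$

*Upper bound.* Let $\sigma$ be the smallest share of the compromise among triples of span at most $D$. Put $L=\lfloor H/2\rfloor+1$, so that $L\ge2$ and $2(L-1)\le D$. Let $n=N-L+1$. For $1\le j\le n$, define
$$
W_j=\{j,\dots,j+L-1\},\qquad \phi_j=\sqrt{\frac2{n+1}}\,\sin\frac{\pi j}{n+1},
$$
and set $\phi_j=0$ for all other integers $j$. Then
$$
\sum_j\phi_j^2=1,\qquad \sum_j(\phi_{j+1}-\phi_j)^2=4\sin^2\frac{\pi}{2(n+1)}\le\frac{\pi^2}{(n+1)^2}.
$$
Put $\kappa=\pi^2(L-1)^2/(n+1)^2$. By the triangle inequality in $\ell^2$, every integer $d$ with $|d|\le L-1$ satisfies
$$
\sum_j\phi_j\phi_{j+d}=1-\frac12\sum_j(\phi_{j+d}-\phi_j)^2\ge1-\frac\kappa2. \tag{5}
$$

For $z\in X$ and $1\le k\le L-1$, let $U_{z,k}$ count the products in $\{z-k,\dots,z-1\}\cap X$ that $z$ beats. Let $U'_{z,k}$ count those in $\{z+1,\dots,z+k\}\cap X$. Then
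$$
2\phi_{z-k}\,\phi_{z+k-L+1}\,U_{z,k}U'_{z,k}\le\phi_{z-k}^2\,U_{z,k}^2+\phi_{z+k-L+1}^2\,(U'_{z,k})^2. \tag{6}
$$
We take expectations in (6) and sum over $z$ and $k$. Write
$$
Q=\sum_{k=1}^{L-1}k^2=2\binom L3+\binom L2 .
$$

Consider the left side. When its coefficient is nonzero, both sets of $k$ rivals lie in $X$. Then $U_{z,k}U'_{z,k}$ counts the wins of $z$ in $k^2$ triples. Each has $z$ in the middle and span at most $D$, so the expected count is at least $\sigma k^2$. By (5) with $d=2k-L+1$, the left side sums to at least $\sigma Q(2-\kappa)$.

On the right side, collect the terms with coefficient $\phi_j^2$. For each $z\in W_j$, they give the squared number of left rivals that $z$ beats in $W_j$, plus the corresponding square for right rivals. Their sum counts every pair in $W_j$ once, and every triple in $W_j$ won by an extreme twice. Its expectation is thus at most
$$
\binom L2+2(1-\sigma)\binom L3=(1-\sigma)Q+\sigma\binom L2 .
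$$
Since $\sum_j\phi_j^2=1$, this also bounds the whole right side. Comparing the two sides and using $\binom L2/Q=3/(2L-1)$, we obtain
$$
3\sigma-1\le\sigma\Bigl(\frac3{2L-1}+\kappa\Bigr).
$$
Now $2L-1>H-1\ge H/2$. Also $L-1\le H/2$ and $n+1\ge N/2$, so $\kappa\le\pi^2H^2/N^2\le\pi^2/H$. The smallest premium is therefore
$$
\frac{3\sigma-1}2\le\frac{6+\pi^2}{2H}\le\frac8H .
$$
The final assertion of the theorem is the case $D=N-1$. ∎

**Remark 3.** The best lead and the best premium have the same order until $D$ reaches $N^{2/3}$. Beyond that point the first keeps falling, while the second changes by at most a constant factor. By Remark 2, on long lines a premium of order $N^{-2/3}$ in every triple requires the compromise to lose to an extreme in some triples.

## 5 Conclusion

On a two-attribute product line, a Compromise Effect in every triple does not by itself contradict random utility, but its size is limited. For rank-based rules the limit is asymptotic to $1/(3N)$, and concave scores of the kind suggested by BBB reach it. Allowing tastes to depend on the identities of the products improves the guaranteed lead by at most a constant factor, but raises the guaranteed premium to order $N^{-2/3}$.

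Theorems 2 and 3 determine orders of magnitude only. Their constants are far apart, and finding the sharp ones would make the upper bounds more useful for the short product lines used in experiments.
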